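# Storage Against No Storage: A Short Proof of the Price Equilibrium Between Two Renewable Energy Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable energy supplier without storage risks a penalty whenever it commits to a delivery, and this risk shapes how it competes. Zhao, Wang, Huang and Lin characterized the mixed price equilibrium between one such supplier and one supplier with storage. In their model, demand is inelastic, the penalty price exceeds the price cap, and each supplier offers the quantity that is optimal for its own price. This paper gives a short, self-contained proof of their characterization, including existence and uniqueness, for every positive demand below the total quantity offered at the cap. The bounded random output need only have no atom at zero and positive probability in every neighborhood of zero, as it does in the original model. The main step is one integration by parts, which shows that three nonnegative terms sum to zero. Two terms determine the two price distributions, and the third gives the boundary condition at the cap. No existence theorem or preliminary analysis of atoms and gaps is needed. We also shorten the proof that the supplier with storage earns more revenue when its mean output is at least that of its rival.

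**Index Terms:** Local energy market, energy storage, Bertrand–Edgeworth competition, mixed equilibrium.

## I. Introduction

### A. Background and motivation

In a two-settlement energy market, a renewable supplier sells electricity a day ahead and pays for any shortfall in real time. A supplier whose storage smooths its output can safely offer a fixed quantity. A supplier without storage must weigh each additional sale against the expected penalty, so its offer grows with its price.

Zhao, Wang, Huang and Lin [1] modeled this competition and identified the solution of the price-quantity game as their key technical contribution. Its central result is [1, Theorem 2], completed by [1, Lemma 1 and Proposition 3]. It gives the equilibrium price distributions when exactly one of two suppliers has storage, and we take it as their main theorem.

The derivation in [1] starts from several structural facts. An equilibrium exists, the two supports are the same interval ending at the price cap, there are no atoms below the cap, and at most one supplier has an atom at the cap. For these facts, [1] refers to the method developed for deterministic suppliers in [2]. A complete proof along that route must adapt the method before the calculation can begin. We ask *whether the structure and the formulas can be obtained together, directly from the definition of equilibrium.*

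### B. Main results and contributions

We show that they can. Theorem 1 proves the main theorem of [1], with all the structural facts just listed, under the assumptions of Section II. There are three simplifications.

- First, *a change of measure puts the two suppliers on the same footing*. We weight each price of the supplier without storage by the sales it takes from its rival. Both equilibrium conditions then say that a distribution function lies above a known increasing curve, and touches it wherever the other supplier bids.
- Second, *one identity replaces the structural analysis*. Lemma 2 shows that both distribution functions equal their curves below the cap, and that at most one has an atom at the cap. Reading the equilibrium conditions backward proves existence.
- Third, *one substitution handles the lowest price*. It makes the equation for that price visibly monotone, replacing a second-derivative argument in [1]. It also gives the revenue ratios of [1, Theorem 3] for uniform output without solving the equation (Theorem 2).

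Mixed equilibria under capacity constraints were characterized by Osborne and Pitchik [3] and, for inelastic demand, by Acemoglu, Bimpikis and Ozdaglar [2]. Taylor et al. [4] extended the latter approach to competing storage operators. Baye, Kovenock and de Vries [5] solved the related all-pay auction. Betto and Thomas [6] allowed the prize in that auction to depend on the rival's bid, using Volterra equations. These works first establish the structure of supports and atoms, and then solve the indifference equations. Our proof has no separate structural step beyond locating the lowest price.

Several ingredients are not new. The model and the equilibrium formulas are those of [1]. The optimal quantity is the newsvendor quantile, used for wind power in [7], and Lemma 1 is a standard argument in price competition. Adding two complementarity conditions to obtain uniqueness is familiar from zero-sum games (see [8] for contests) and from reflection problems [9]. In a related spirit, Hajiaghayi and Shin [10] use a deficit identity to study the equilibria of Bertrand networks with given revenues. Our contribution is the product identity in Lemma 2, which we have not seen in this form, and the reduction of the storage game to it.

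Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix and use no result from the references.

## II. System Model

We consider one delivery hour in the model of [1]. The suppliers are $i\in\{1,2\}$, the rival of $i$ is $-i$, and $z^+=\max(z,0)$.

### A. Suppliers

Supplier $i$ generates a bounded random amount $X_i\ge0$ with cumulative distribution function (CDF) $F_i$. We write $F_i^{-1}(u)=\min\{s\ge0:F_i(s)\ge u\}$.

**Assumption 1.** *$F_i(0)=0$, and $F_i(s)>0$ for every $s>0$.*

This holds in [1], where $F_i$ is continuous and has an inverse function with $F_i^{-1}(0)=0$. We need neither a density nor invertibility.

The deliverable output is $Z_i=\mathbb E[X_i]$ if supplier $i$ has storage, and $Z_i=X_i$ otherwise. We denote its CDF by $H_i$.

### B. Consumers and the two-settlement market

Demand is a constant $D>0$. Each supplier bids a price in $[0,\bar p]$ and a quantity. The cap $\bar p>0$ is below the grid price, so consumers use the cheaper offer first, then the other offer, and then the grid. The supplier served first faces the *residual demand* $r=D$. The other faces $r=(D-y)^+$, where $y$ is the first supplier's quantity. Each sells the smaller of its quantity and its residual demand.

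If both bid the price $p$, supplier $i$ is served first with probability $\theta_i(p)$. Here $\theta_1,\theta_2\ge0$ are arbitrary Borel functions with $\theta_1+\theta_2=1$.

Each unit of shortfall costs $\lambda>\bar p$. Selling $x$ at price $p$ therefore yields the expected revenue
$$
R_i(p,x)=px-\lambda\,\mathbb E[(x-Z_i)^+]=\int_0^x\big(p-\lambda H_i(s)\big)\,ds. \tag{1}
$$

### C. The three stages

Suppliers choose whether to buy storage in Stage I and submit bids in Stage II. Consumers purchase in Stage III as described above. Following [1], $\mathrm S_1\mathrm S_0$ denotes the subgame where exactly one supplier has storage, and $\mathrm S_0\mathrm S_0$ the subgame where neither does.

In Stage I, investing is a best response exactly when its cost is at most the resulting gain in expected revenue. Theorem 4 of [1] records this comparison for each pair of decisions. The substance therefore lies in Stage II.

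## III. Equilibrium Analysis of Stage II

We first reduce each bid to a price. We then express both equilibrium revenues through one number, and finally determine the price distributions.

### A. Bidding quantity

For $p\in[0,\bar p]$ and $r\ge0$, define
$$
y_i(p)=\begin{cases}\mathbb E[X_i],&\text{with storage},\\ F_i^{-1}(p/\lambda),&\text{without storage},\end{cases}
\qquad
V_i(p,r)=\int_0^r\big(p-\lambda H_i(s)\big)^+ds. \tag{2}
$$

**Proposition 1** (optimal quantity).

1. *At price $p$, the quantity $y_i(p)$ is optimal for every residual demand $r$, and it earns $V_i(p,r)$.*
2. *For $r>0$, the function $V_i(\cdot,r)$ is continuous and strictly increasing, with $V_i(0,r)=0$.*
3. *Without storage, $y_i(p)>s$ if and only if $p>\lambda F_i(s)$, for every $s\ge0$. In particular, $y_i$ is nondecreasing, is positive for $p>0$, and tends to $0$ as $p\downarrow0$.*

Part 1 is the weak dominance statement of [1, Theorem 1], for any service order that does not depend on the quantities. As in [1, Definitions 2 and 3], we now fix the quantities at $y_i(p_i)$ and study the resulting price game.

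In [1], ties go to the service order with the larger total revenue. That rule can react to quantities, so we make no dominance claim for it at exact ties. In the price game it depends only on the common price, so it is one of our rules $\theta_i$ and all results below apply to it.

### B. Price floor and pure equilibrium

Let $\mu_1,\mu_2$ be probability measures on $[0,\bar p]$. Write $U_i(p)$ for supplier $i$'s expected revenue from bidding $p$ against $\mu_{-i}$, and let $\pi_i=\int U_i\,d\mu_i$.

**Definition 1** (price equilibrium). *The pair $(\mu_1,\mu_2)$ is an equilibrium if $U_i(p)\le\pi_i$ for both $i$ and all $p\in[0,\bar p]$.*

This includes pure equilibria. In any equilibrium, $U_i=\pi_i$ holds $\mu_i$-almost everywhere.

**Lemma 1** (common price floor). *For every equilibrium of the $\mathrm S_1\mathrm S_0$ or $\mathrm S_0\mathrm S_0$ subgame, there is $l\in(0,\bar p]$ such that*
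$$
\pi_i=V_i(l,D)\quad\text{and}\quad\mu_i([0,l))=0,\qquad i=1,2.
$$

In particular, both revenues are strictly positive, which is [1, Proposition 5].

If $D\ge y_1(\bar p)+y_2(\bar p)$, every offer sells in full and $U_i(p)=V_i(p,D)$. The unique equilibrium is then for both suppliers to bid $\bar p$. We turn to smaller demands.

### C. Mixed equilibrium

For a finite, possibly signed, measure $\nu_i$ on supplier $i$'s prices, let
$$
\hat\nu_i(p)=\nu_i(\{q:q<p\})+\theta_i(p)\,\nu_i(\{p\}).
$$
This is the mass served ahead of a rival who bids $p$. The following lemma is the core of the proof.

**Lemma 2** (two complementary constraints). *Let $I=[l,\bar p]$ with $0\le l\le\bar p$. For $i=1,2$, let $\nu_i$ be a finite nonnegative measure on $I$, and let $h_i$ be continuous and strictly increasing on $I$ with $h_i(l)=0$. Suppose that, for both $i$,*
$$
\hat\nu_i\ge h_i\ \text{ on } I,\qquad \hat\nu_i=h_i\quad\nu_{-i}\text{-almost everywhere}.
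$$
*Then $\nu_i([l,p])=h_i(p)$ for both $i$ and all $p\in[l,\bar p)$, and $\nu_1(\{\bar p\})\,\nu_2(\{\bar p\})=0$.*

From now on, supplier 1 has storage and supplier 2 does not. Write $F=F_2$, $y=y_2$, and
$$
k=\mathbb E[X_1],\qquad a=\min(D,k),\qquad b=D-a,\qquad p_0=\lambda F(b),
$$
$$
A(p)=V_2(p,D),\qquad B(p)=V_2(p,b),\qquad w(p)=\big(\min(y(p),D)-b\big)^+.
$$
Supplier 2 earns $A(p)$ when served first and $B(p)$ when served second. Supplier 1 sells $a$ when served first, and loses $w(q)$ of these sales when served after a bid at price $q$.

For $p_0<l\le p\le\bar p$, define
$$
G_1(p\mid l)=\frac{A(p)-A(l)}{A(p)-B(p)},\qquad
G_2(p\mid l)=\int_l^p\frac{a\,l}{q^2\,w(q)}\,dq. \tag{3}
$$

**Theorem 1** ($\mathrm S_1\mathrm S_0$: the mixed price equilibrium). *Suppose that Assumption 1 holds and $0<D<k+y(\bar p)$. Then the equation*
$$
\max\{G_1(\bar p\mid l),\,G_2(\bar p\mid l)\}=1 \tag{4}
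$$
*has exactly one solution $l\in(p_0,\bar p)$. The price game has exactly one equilibrium, which is as follows.*

1. *Supplier $i$ never bids below $l$. On $[l,\bar p)$ its CDF is the continuous, strictly increasing function $G_i(\cdot\mid l)$.*
2. *The remaining mass $1-G_i(\bar p\mid l)$ is placed at $\bar p$. It is zero for at least one supplier.*
3. *The revenues are $\pi_1=al$ and $\pi_2=A(l)$.*

*In particular, there is no pure equilibrium.*

For $p\ge l$ we have $y(p)>b$. Hence $A(p)=R_2(p,\min(y(p),D))$, $B(p)=R_2(p,(D-k)^+)$, and $w(p)=\min(y(p),D)-(D-k)^+$. So (3) gives exactly the two formulas of [1, Theorem 2], after correcting the upper limit of integration printed there from $\bar p$ to $p$.

Parts 1–3 contain every assertion of [1, Lemma 1] for this subgame. The proof also shows that each $G_i(\bar p\mid l)$ strictly decreases in $l$. Thus $l$ is the larger root of the two equations $G_i(\bar p\mid l)=1$, or the only root if just one equation has a solution. This is [1, Proposition 3].

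### D. Revenue comparison

**Theorem 2** ($\mathrm S_1\mathrm S_0$: revenue comparison). *Suppose that Assumption 1 holds and $\mathbb E[X_2]\le k$. For every $D>0$, the equilibrium revenues satisfy $\pi_1>\pi_2>0$. If $X_2$ is also uniform on an interval $[0,\bar X]$, then*
$$
\frac{\pi_1}{\pi_2}>2\ \text{ for } D\le k,\qquad
\frac{\pi_1}{\pi_2}>4\ \text{ for } D=k,\qquad
\frac{\pi_1}{\pi_2}\ge\frac{\lambda}{\bar p}\ \text{ for } D\ge k.
$$

The case of equal means gives [1, Theorem 3]. The inequality $\pi_1>\pi_2$ needs only Lemma 1, and not the price distributions.

## IV. Conclusion

We gave a self-contained proof of the duopoly price equilibrium in [1] when exactly one supplier has storage. After one price distribution is reweighted, a single identity determines both distributions and the boundary condition at the cap.

The reweighting works because the quantity that supplier 1 loses depends only on its rival's price, while the revenue that supplier 2 loses depends only on its own price. This separation fails in general when neither supplier has storage. For that subgame we proved only Lemma 1 and the large-demand case. We did not treat more than two suppliers.

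## Appendix: Proofs of Stage II

### A. Proof of Proposition 1

The equivalence in part 3 follows from the definition of $F_i^{-1}$. Its consequences follow from Assumption 1.

With or without storage, the integrand in (1) is nonnegative for $s<y_i(p)$ and nonpositive for $s\ge y_i(p)$. So the best sale in $[0,r]$ is $\min(y_i(p),r)$. The offer $y_i(p)$ achieves this sale and earns $V_i(p,r)$, which proves part 1.

The integrand in (2) is 1-Lipschitz and nondecreasing in $p$, and vanishes at $p=0$. When the price rises from $p$ to $p'$, it strictly increases on the nonempty interval $[0,y_i(p'))$. This proves part 2. ∎

### B. Proof of Lemma 1

Since $0\le U_i(p)\le V_i(p,D)$, there is a unique $l_i\in[0,\bar p]$ with $\pi_i=V_i(l_i,D)$. Prices below $l_i$ earn supplier $i$ less than $\pi_i$, so $\mu_i([0,l_i))=0$.

A rival bidding $p<l_i$ is therefore served first almost surely. Hence $V_{-i}(p,D)\le\pi_{-i}$, that is, $p\le l_{-i}$. It follows that $l_i\le l_{-i}$ for both $i$, so $l_1=l_2=:l$.

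Let $j$ be a supplier without storage, and choose $p\in(0,\bar p]$ with $y_j(p)<D$. By bidding $p$, its rival always faces a residual demand of at least $D-y_j(p)>0$. Thus $\pi_{-j}>0$, and so $l>0$. ∎

### C. Proof of Lemma 2

Let $e_i=\hat\nu_i-h_i\ge0$, and consider the signed measure $\sigma_i=\nu_i-dh_i$ on $I$. Since $h_i$ is continuous and $h_i(l)=0$, we have $\hat\sigma_i=e_i$.

At every pair of prices, the two suppliers' probabilities of being served first sum to one. Integrating this fact against $\sigma_1\otimes\sigma_2$ gives, by Fubini's theorem,
$$
\sigma_1(I)\,\sigma_2(I)=\int_I e_1\,d\sigma_2+\int_I e_2\,d\sigma_1.
$$
By hypothesis, $\int_I e_i\,d\nu_{-i}=0$. Therefore
$$
\boxed{\ \sigma_1(I)\,\sigma_2(I)+\int_I e_1\,dh_2+\int_I e_2\,dh_1=0.\ } \tag{5}
$$
Because $\sigma_i(I)\ge e_i(\bar p)\ge0$, all three terms are nonnegative. So all three vanish.

The measure $dh_{-i}$ has no atoms and gives positive mass to every nondegenerate subinterval of $I$, while $\nu_i$ has at most countably many atoms. Hence $\int_I e_i\,dh_{-i}=0$ gives $\nu_i([l,p])=h_i(p)$ on a dense subset of $[l,\bar p)$. Right-continuity extends this to all of $[l,\bar p)$.

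It follows that $\sigma_i(I)=\nu_i(\{\bar p\})$. The vanishing of the first term in (5) is then the last assertion. ∎

### D. Proof of Theorem 1

We put the revenues in the form required by Lemma 2, solve (4), and then prove necessity and sufficiency.

*1) The revenues.* We have $b<D$, and the demand condition gives $b<y(\bar p)$, that is, $p_0<\bar p$. In
$$
A(p)-B(p)=\int_b^D\big(p-\lambda F(s)\big)^+ds,
$$
the integrand is positive on an interval of length $w(p)$, and $w(p)>0$ exactly when $p>p_0$. So $A(p_0)=B(p_0)$, and $A-B$ is positive and strictly increasing on $(p_0,\bar p]$.

When served after a bid at price $q$, supplier 1 sells $\min(k,(D-y(q))^+)=a-w(q)$. Given any strategies, set
$$
\nu_1=\mu_1,\qquad d\nu_2=w\,d\mu_2.
$$
Then
$$
U_1(p)=p\,\big(a-\hat\nu_2(p)\big),\qquad U_2(p)=A(p)-\big(A(p)-B(p)\big)\hat\nu_1(p). \tag{6}
$$

Call $l\in(0,\bar p]$ *admissible* if $A(l)\ge B(\bar p)$. Since $B$ is either identically zero or strictly increasing, an admissible $l$ satisfies $A(l)>B(p)$ for all $p<\bar p$. Taking $p=p_0$ gives $l>p_0$. The same inequality shows that
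$$
1-G_1(p\mid l)=\frac{A(l)-B(p)}{A(p)-B(p)}
$$
strictly decreases on $I=[l,\bar p]$. Thus
$$
h_1(p)=G_1(p\mid l),\qquad h_2(p)=a\,(1-l/p)
$$
are continuous and strictly increasing on $I$, and vanish at $l$.

On $I$, we can rewrite (6) as
$$
al-U_1=p\,(\hat\nu_2-h_2),\qquad A(l)-U_2=(A-B)(\hat\nu_1-h_1). \tag{7}
$$
Moreover, $dh_2=w\,dG_2(\cdot\mid l)$ with $w\ge w(l)>0$ on $I$. So for strategies concentrated on $I$ and for each $i$,
$$
\nu_i([l,p])=h_i(p)\ \text{ on }[l,\bar p)
\iff
\mu_i([l,p])=G_i(p\mid l)\ \text{ on }[l,\bar p). \tag{8}
$$

*2) Equation (4) has one root.* Both $G_i(\bar p\mid l)$ are continuous in $l\in(p_0,\bar p]$ and vanish at $l=\bar p$. The first strictly decreases in $l$ because $A$ strictly increases. For the second, the substitution $v=l/q$ gives
$$
G_2(\bar p\mid l)=\int_{l/\bar p}^1\frac{a}{w(l/v)}\,dv. \tag{9}
$$
Raising $l$ shortens the interval and does not increase the positive integrand, so this function also strictly decreases.

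It remains to see that one of the two exceeds $1$ near $p_0$.

- If $b>0$, then $A(p_0)=B(p_0)<B(\bar p)$, so $G_1(\bar p\mid l)>1$ for $l$ near $p_0$.
- If $b=0$, then $p_0=0$. Restricting (9) to $v\ge1/2$ gives $G_2(\bar p\mid l)\ge a/(2y(2l))\to\infty$ as $l\downarrow0$.

Hence (4) has exactly one root in $(p_0,\bar p]$, and that root is below $\bar p$.

*3) Every equilibrium has the stated form.* Take an equilibrium and its floor $l>0$ from Lemma 1. Both strategies are concentrated on $[l,\bar p]$, with $\pi_1=al$ and $\pi_2=A(l)$. Supplier 2 can secure $B(\bar p)$ by bidding the cap, so $l$ is admissible.

By (7), the equilibrium conditions are precisely the hypotheses of Lemma 2. That lemma and (8) show that $\mu_i$ has CDF $G_i(\cdot\mid l)$ on $[l,\bar p)$. The remaining masses $1-G_i(\bar p\mid l)$ are nonnegative, and by Lemma 2 at least one is zero. So $l$ is the root of (4), and the equilibrium is determined.

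*4) The stated pair is an equilibrium.* Let $l$ be the root of (4). It is admissible because $G_1(\bar p\mid l)\le1$. Each $G_i(\cdot\mid l)$ therefore increases strictly and continuously from $0$ to a value at most $1$. So parts 1 and 2 of the theorem define probability measures, at most one of which has an atom at $\bar p$.

By (8), $\hat\nu_i=h_i$ on $[l,\bar p)$, and
$$
\hat\nu_i(\bar p)-h_i(\bar p)=\theta_i(\bar p)\,\nu_i(\{\bar p\})\ge0.
$$
By (7), $U_i\le V_i(l,D)$ on $I$. Equality can fail only at $\bar p$, and only if the rival has an atom there, in which case supplier $i$ has none. Thus $\pi_i=V_i(l,D)$. Finally, a price $p<l$ earns at most $V_i(p,D)<\pi_i$. No deviation is profitable. ∎

### E. Proof of Theorem 2

*1) A general distribution.* By Lemma 1, $\pi_1=al$ and $\pi_2=A(l)>0$, where $0<l\le\bar p<\lambda$. We have $(l-\lambda F(s))^+\le l\,(1-F(s))$. The inequality is strict whenever $0<F(s)<1$, and hence for all small $s>0$. Therefore
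$$
\pi_2<l\int_0^D(1-F(s))\,ds=l\,\mathbb E[\min(D,X_2)]\le l\min(D,k)=\pi_1.
$$

*2) The uniform distribution.* Here $y(p)=\bar Xp/\lambda$ with $\bar X\le2k$. Put $\rho=a/y(l)$. Since
$$
A(l)\le\int_0^{y(l)}\Big(l-\frac{\lambda s}{\bar X}\Big)ds=\frac{l\,y(l)}2,
$$
we have $\pi_1/\pi_2\ge2\rho$.

If $D\ge k$, then $a=k$, and so $2\rho\ge\lambda/l\ge\lambda/\bar p$.

If $D\le k$, Theorem 1 applies with $b=0$. Then $B\equiv0$, so $G_1(\bar p\mid l)<1$. Equations (4) and (9) give
$$
1=\int_{l/\bar p}^1\max(1,\rho v)\,dv. \tag{10}
$$
The interval has length less than one, which forces $\rho>1$.

Finally, let $D=k$ and suppose that $\rho\le2$. Then $l/\bar p>l/\lambda\ge1/(2\rho)\ge1/4$. The right side of (10) is therefore less than
$$
\int_{1/4}^1\max(1,2v)\,dv=1,
$$
a contradiction. Hence $\rho>2$. ∎
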